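# A Short Proof of Efficiency for Sharp Policy-Value Bounds under Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Hess, Frauen, Melnychuk and Feuerriegel (2026), on semi-parametrically efficient estimation of the sharp upper bound on a policy value under the marginal sensitivity model. The worst-case distribution function of a missing outcome is a fixed, piecewise linear transform of the observed one. The efficient influence function therefore follows from one differentiation under an integral sign. The proof (1) never perturbs a quantile or a propensity score, (2) uses no duality or envelope theorem, and (3) needs no outcome density. The theorem as printed contains a sign error and is false with that sign. We prove the corrected theorem under weaker distributional assumptions, and we make explicit the nuisance conditions that the original leaves unstated.

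## 1 Introduction

When treatment decisions depend on unrecorded variables, observational data determine the value of a policy only up to an interval. The marginal sensitivity model (MSM) of Tan (2006) limits the strength of this dependence, so that policies can be compared by their worst case (Kallus & Zhou, 2021). The main result of Hess et al. (2026, Theorem 4.3) is an efficient one-step estimator of the worst-case value.

The usual formula for this value involves a propensity score, a conditional quantile, and two means truncated at that quantile. Hess et al. differentiate all four. This brings in Dirac functions and a division by the outcome density, which later cancels.

We work with the conditional distribution function $F$ of the outcome instead. The worst case for a missing outcome is $T\circ F$, where $T$ is a known Lipschitz function with a single kink. If $F$ moves to $F+\varepsilon G$, the worst-case mean moves at rate
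$$-\int T'(F(y))\,G(y)\,dy,$$
by dominated convergence. The influence function can be read off from this expression.

Our **contributions** are as follows. (i) We derive the bound, its efficient influence function, and the efficiency of the estimator, citing only the textbook characterization of efficient estimators. (ii) We replace the density assumption by the requirement that $F$ takes one particular value exactly once. (iii) We show that the sign correction is necessary, and we clarify in which sense the bound is sharp for more than two treatments.

## 2 Related work

Three lines of work bear on our proof: (i) sharp bounds, (ii) their efficient estimation, and (iii) L-statistics.

**Sharp bounds under the MSM:** The quantile formula for the bound is due to Dorn & Guo (2023). Bounds on distribution functions of the kind we use appear in Masten & Poirier (2018), for a closely related model, and in Frauen et al. (2023).

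**Efficient estimation of the bounds:** The closest earlier work is Dorn, Guo & Kallus (2025), who established efficiency for binary treatments. The split into observed and missing outcomes in (4), the transformed outcome $h$, and the single-arm form of the score (8) are theirs. For continuous outcomes, their theorem assumes a bounded density, positive inside its support, and more than two moments.

Existing analyses follow two routes. The first treats the truncated means separately, under a positive density (Zhang & Zhao, 2022; Hess et al., 2026). The second writes the bound as a minimum over thresholds, following Rockafellar & Uryasev (2000); see Dorn et al. (2025), Tan (2022), and Jordan et al. (2022). Olivas-Martinez & Tchetgen Tchetgen (2026) and Semenova et al. (2026) use envelope arguments for related bounds. On the second route, one differentiates at a fixed threshold and must also show that re-optimizing the threshold along a submodel has no first-order effect. Our argument has no such step, because $T$ does not depend on the distribution.

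**L-statistics:** Differentiating an integral of $T\circ F$ is a classical device (Boos, 1979; Serfling, 1980, Chapter 8), and we borrow it from that literature. Bartl & Eckstein (2024) apply it to the expected shortfall, and Gribkova et al. (2025) treat integrated quantiles without densities.

**Research gap:** We know of no derivation of the MSM influence function by this device. What we add is that derivation, and we claim no novelty for the influence function itself. The passage from the influence function to the estimator is the standard cross-fitting argument (Chernozhukov et al., 2018; Dorn et al., 2025), which we write out in full.

## 3 Problem setup

**Data:** We observe $n$ i.i.d. copies of $Z=(Y,X,A)\sim P$, with real outcome $Y$, covariates $X$, and a treatment $A$ from a finite set. Put $W=(A,X)$. Throughout, $\mathbb E|Y|<\infty$, and the propensity score $e(a,x)=P(A=a\mid X=x)$ satisfies strong overlap: $\delta\le e\le1-\delta$ for some $\delta>0$. For a function $f(a,x)$, we write $f_a=f(a,X)$, and $f$ without a subscript means $f(A,X)$. Let $\|f\|^2=\mathbb E\sum_af_a^2$. By overlap, $f$ has a finite $k$-th moment if and only if every $f_a$ does.

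**Policy value:** Fix a policy $\pi(a\mid x)$. Its value is $V=\mathbb E\sum_a\pi_aY[a]$, where the potential outcomes satisfy $Y[A]=Y$. Conditioning on $X$ gives, for integrable $f$,
$$\mathbb E\sum_{a\ne A}\pi_af_a=\mathbb E\sum_a\pi_a(1-e_a)f_a=\mathbb E[wf],\qquad w=\pi\,\frac{1-e}{e}\in[0,1/\delta].\tag{1}$$

**Unobserved confounding:** Fix $\Gamma\ge1$. The MSM, in the form of Tan (2006), requires for each $a$ and all Borel sets $B$ that
$$\Gamma^{-1}P(Y\in B\mid X,A=a)\le \Pr(Y[a]\in B\mid X,A\ne a)\le\Gamma\,P(Y\in B\mid X,A=a).\tag{2}$$
Let $V^+=V^+(P)$ be the supremum of $V$ under (2). We show below that it equals the closed-form target of Hess et al.

**Nuisance functions:** Let $F$ be the distribution function of $Y$ given $W$, and let $q$ be its quantile at level $\alpha=\Gamma/(1+\Gamma)$. Following Hess et al., set
$$\Delta=\mathbf 1\{Y\le q\},\qquad \underline\mu=\mathbb E[Y\Delta\mid W],\qquad\bar\mu=\mathbb E[Y(1-\Delta)\mid W],\qquad\eta=(e,q,\underline\mu,\bar\mu),$$
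$$c^\pm=e+(1-e)\Gamma^{\pm1},\qquad Q=c^-\underline\mu+c^+\bar\mu,\qquad\beta=(1-\Gamma^{-1})\underline\mu+(1-\Gamma)\bar\mu .$$
They write $\mathbf 1\{Y\ge q\}$ for $1-\Delta$. The two agree almost surely when $Y$ has a conditional density, as it does in their setting.

**Objective:** Like Hess et al., we use the notion of efficiency in van der Vaart (1998, Chapter 25), in the nonparametric model. Our tangent set consists of all bounded mean-zero functions $s(Z)$. It is a linear space and is dense in $L_0^2(P)$. Hence $\psi\in L_0^2(P)$ is the *efficient influence function* if every such $s$ is the score of a path $P_\varepsilon$ along which $\frac{d}{d\varepsilon}V^+(P_\varepsilon)|_{\varepsilon=0}=\mathbb E[\psi s]$.

We use one general result (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23). Given such a $\psi$, the limit law of every regular estimator is a convolution of $N(0,\mathbb E\psi^2)$ with another law. An estimator $\hat V$ is *efficient*, meaning regular with limit law exactly $N(0,\mathbb E\psi^2)$, if and only if
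$$\hat V-V^+=\mathbb P_n\psi+o_P(n^{-1/2}),\tag{3}$$
where $\mathbb P_n$ denotes the sample average.

## 4 The sharp bound and its efficient estimator

We first express the bound without quantiles (Section 4.1). We then state the efficiency theorem (Section 4.2) and compare it with the printed version (Section 4.3).

### 4.1 A quantile-free formula for the bound

Define
$$T(p)=\max\{p/\Gamma,\;1-\Gamma(1-p)\}.$$
This function fixes $0$ and $1$. Its slope is $\Gamma^{-1}$ to the left of $\alpha$ and $\Gamma$ to the right.

**Proposition 4.1.** *Let $m(a,x)$ be the mean of the distribution function $T\circ F(\cdot\mid a,x)$. Then*
$$V^+=\mathbb E[g],\qquad g=\pi_AY+\sum_{a\ne A}\pi_am_a.\tag{4}$$
*If $F(q)=\alpha$ almost surely, then $m=\Gamma^{-1}\underline\mu+\Gamma\bar\mu$ and $V^+=\mathbb E\sum_a\pi_aQ_a$, which is the target of Hess et al.*

*Proof.* See Supplement A.1. ∎

### 4.2 Efficiency of the one-step estimator

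Consider the score
$$\phi(Z;\eta)=\sum_a\pi_a(Q_a-e_a\beta_a)+\pi\beta+\frac{\pi}{e}\Big[(c^+-c^-)\,q\,(\Delta-\alpha)+c^-(Y\Delta-\underline\mu)+c^+\big(Y(1-\Delta)-\bar\mu\big)\Big].\tag{5}$$
This is the summand in Theorem 4.3 of Hess et al., except that they print $c^--c^+$ in place of $c^+-c^-$.

Let $\hat V^+=\mathbb P_n\phi(Z;\hat\eta)$ be cross-fitted: the sample is split into a fixed number of folds of comparable size, and each fold is evaluated with an $\hat\eta$ fitted on the others. Put $\hat m=\Gamma^{-1}\hat{\underline\mu}+\Gamma\hat{\bar\mu}$.

**Theorem 4.2.** *Suppose that, almost surely, the equation $F(y)=\alpha$ has exactly one solution, which is then $q$.*

*(i) The score $\phi=\phi(Z;\eta)$ has mean $V^+$. If $\mathbb EY^2<\infty$, then $\phi-V^+$ is the efficient influence function of $V^+$.*

*(ii) Let $\mathbb EY^2<\infty$. Suppose that, in every fold, $\delta\le\hat e\le1$, the errors $\|\hat e-e\|$, $\|\hat m-m\|$ and $\|\hat q-q\|$ are $o_P(1)$, and*
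$$\|\hat e-e\|\,\|\hat m-m\|+\|\hat q-q\|\,\|F(\hat q)-\alpha\|=o_P(n^{-1/2}).\tag{6}$$
*Then $\hat V^+$ is **semi-parametrically efficient**.*

*Proof.* See Supplement A.2. ∎

Hess et al. assume a continuous density bounded away from zero near $q$, which implies our assumption on $F$. Their proof addresses (i) and refers to general one-step theory for (ii), without listing conditions on $\hat\eta$. Some conditions are unavoidable, since incorrect nuisance functions leave the bias (10) below.

If the conditional densities are uniformly bounded, then $\|F(\hat q)-\alpha\|=O(\|\hat q-q\|)$. In that case, (6) follows from the rate conditions of Dorn et al. (2025), and in particular from the usual $o_P(n^{-1/4})$ rates. For a single sample split, the same proof gives (3) with $n$ the size of the evaluation sample.

### 4.3 Relation to the printed statement

**The sign:** Supplement F.2 of Hess et al. omits the minus sign that arises from differentiating $F_\varepsilon(q_\varepsilon)=\alpha$. The sign in (5) agrees with the binary-treatment formulas of Dorn et al. (2025) and Zhang & Zhao (2022, Theorem 3).

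**Proposition 4.3.** *Assume the conditions of Theorem 4.2(i), $\Gamma>1$, and $P(\pi q\ne0)>0$. Then the centered printed score is not the efficient influence function. Even with the true nuisance functions, the variance of the printed estimator can exceed the efficiency bound by an arbitrarily large factor.*

*Proof.* See Supplement B.1. ∎

**The meaning of sharpness:** The target $\mathbb E\sum_a\pi_aQ_a$ takes the worst case for each treatment separately, as (2) does. Hess et al. introduce the MSM through a *common confounder* $U$. For every $a$, this asks that $Y[a]\perp A\mid X,U$ and that the odds of $A=a$ given $(X,U)$ be within a factor $\Gamma$ of the odds given $X$.

**Proposition 4.4.** *With a common confounder, $V\le V^+$. The bound is attained if there are two treatments or if $\pi$ is deterministic. With three treatments and a randomized policy, the supremum of $V$ can be strictly smaller than $V^+$.*

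*Proof.* See Supplement B.2. ∎

Joint attainability for two treatments goes back to Dorn & Guo (2023). Hess et al. mention a loss of sharpness beyond two treatments for the related method of Bruns-Smith & Zhou (2023). Theorem 4.2 holds for any finite number of treatments and any policy, and its proof uses neither Proposition 4.3 nor Proposition 4.4.

**Conclusion:** The quantile in the sharp bound only marks the point where $F$ crosses the kink of $T$. A single point does not affect an integral, so efficiency requires neither a derivative of the quantile nor a density of the outcome.

## A Proofs of the main results

### A.1 The sharp bound (Proposition 4.1)

Conditioning on $X$ gives
$$V=\mathbb E[\pi_AY]+\mathbb E\sum_a\pi_a(1-e_a)\,\mathbb E\big[Y[a]\mid X,A\ne a\big].$$
Apply (2) to $(-\infty,y]$ and to its complement. This shows that the distribution function of $Y[a]$ given $(X,A\ne a)$ is at least $T\circ F_a$, so its mean is at most $m_a$.

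Conversely, the increments of $T\circ F_a$ lie between $\Gamma^{-1}$ and $\Gamma$ times those of $F_a$. In particular, $|m|\le\Gamma\,\mathbb E[|Y|\mid W]$. Given $Z$, draw each missing $Y[a]$ from $T\circ F_a$. This satisfies (2) and attains all the means $m_a$ at once, which proves (4).

If $F(q)=\alpha$, then $d(T\circ F)$ equals $\Gamma^{-1}dF$ on $(-\infty,q]$ and $\Gamma\,dF$ on $(q,\infty)$. Thus $m=\Gamma^{-1}\underline\mu+\Gamma\bar\mu$ and $Q=e\,\mathbb E[Y\mid W]+(1-e)m$, so $\mathbb E[g]=\mathbb E\sum_a\pi_aQ_a$. ∎

### A.2 Efficiency (Theorem 4.2)

**Step 1: Rewriting the score.** Put $\kappa=\Gamma-\Gamma^{-1}$, so that $\kappa\alpha=\Gamma-1$ and $\kappa(1-\alpha)=1-\Gamma^{-1}$. Define
$$h(y,t)=t+\Gamma(y-t)_+-\Gamma^{-1}(t-y)_+,\qquad H=h(Y,q).$$
Checking the cases $\Delta=1$ and $\Delta=0$ gives
$$H=\Gamma^{-1}Y\Delta+\Gamma Y(1-\Delta)+\kappa q(\Delta-\alpha).\tag{7}$$
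With $\mu=\underline\mu+\bar\mu$, we have $\beta=\mu-m$, $Q-e\beta=m$ and $c^+-c^-=(1-e)\kappa$. By (7), the square bracket in (5) is $e(Y-\mu)+(1-e)(H-m)$. Hence
$$\phi=g+w(H-m).\tag{8}$$
This is an algebraic identity, so it also holds with $\hat\eta$ in place of $\eta$.

At the true $\eta$, (7) and $F(q)=\alpha$ give $\mathbb E[H\mid W]=m$. Therefore $\mathbb E\phi=V^+$.

Both $\{Y\le q\}$ and $\{Y\ge q\}$ have conditional probability at least $1-\alpha$, so $(1-\alpha)|q|^k\le\mathbb E[|Y|^k\mid W]$. For $k=1,2$, it follows that $q,H,m,\phi\in L^k$ whenever $Y\in L^k$.

**Step 2: The influence function.** Given a bounded mean-zero $s$, put $s_0=\mathbb E[s\mid W]$ and $s_1=s-s_0$. For small $|\varepsilon|$,
$$dP_\varepsilon=(1+\varepsilon s_0)(1+\varepsilon s_1)\,dP$$
defines a path with score $s$ that retains strong overlap and the moment conditions. The first factor changes only the law of $W$, and the second only the law of $Y$ given $W$. The conditional distribution function is therefore exactly $F+\varepsilon G$, where
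$$G(y)=\mathbb E\big[s_1\big(\mathbf 1\{Y\le y\}-\mathbf 1\{q\le y\}\big)\mid W\big].$$
The second indicator may be subtracted because $\mathbb E[s_1\mid W]=0$. It shows that $\mathbb E\int|G|\,dy\le\|s_1\|_\infty\,\mathbb E|Y-q|<\infty$.

Let $m_\varepsilon$ be the mean of $T\circ(F+\varepsilon G)$. A difference of means is minus the integral of the difference of the distribution functions. So, as $\varepsilon\to0$,
$$\begin{aligned}\frac{m_\varepsilon-m}{\varepsilon}&=-\int\frac{T(F+\varepsilon G)-T(F)}{\varepsilon}\,dy\\&\longrightarrow-\int T'(F)\,G\,dy=\mathbb E\Big[s_1\int_q^YT'(F(y))\,dy\Bigm|W\Big]=\mathbb E[s_1(H-q)\mid W].\end{aligned}$$
The limit holds in $L^1(P)$ by dominated convergence: the integrand is bounded by $\Gamma|G|$, and $T$ is differentiable at $F(y)$ for every $y\ne q$. The next equality is Fubini's theorem. The last holds because $T'(F(y))$ is $\Gamma^{-1}$ for $y<q$ and $\Gamma$ for $y>q$. Since $s_1$ and $H-m$ are both conditionally centered, the limit equals $\mathbb E[s(H-m)\mid W]$.

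By (4), applied to $P_\varepsilon$,
$$V^+(P_\varepsilon)=\mathbb E_\varepsilon[g]+\mathbb E_\varepsilon\sum_{a\ne A}\pi_a(m_{\varepsilon,a}-m_a).$$
As $dP_\varepsilon/dP=1+\varepsilon s+O(\varepsilon^2)$ uniformly, (1) and (8) give
$$\frac{d}{d\varepsilon}V^+(P_\varepsilon)\Big|_{\varepsilon=0}=\mathbb E[gs]+\mathbb E[w(H-m)s]=\mathbb E[(\phi-V^+)s].$$
If $\mathbb EY^2<\infty$, then $\phi-V^+\in L_0^2(P)$ by Step 1. This proves (i).

**Step 3: The estimator.** Fix a fold and condition on the data used to fit its $\hat\eta$. By (8),
$$\hat\phi-\phi=\sum_{a\ne A}\pi_a(\hat m_a-m_a)-\hat w(\hat m-m)+\hat w(\hat H-H)+(\hat w-w)(H-m).\tag{9}$$
Here $0\le\hat w\le1/\delta$ and $|\hat w-w|\le|\hat e-e|/\delta^2$. The function $h(y,\cdot)$ is Lipschitz, with derivative $\kappa(\mathbf 1\{y\le t\}-\alpha)$ at $t\ne y$. Taking expectations in (9) and using (1), we obtain
$$\mathbb E[\hat\phi-\phi]=\mathbb E[(w-\hat w)(\hat m-m)]+\kappa\,\mathbb E\Big[\hat w\int_q^{\hat q}(F(t)-\alpha)\,dt\Big].\tag{10}$$
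Since $F$ is monotone, the inner integral lies between $0$ and $|\hat q-q|\,|F(\hat q)-\alpha|$. By Cauchy–Schwarz and (6), the bias (10) is $o_P(n^{-1/2})$.

The first three terms of (9) have $L^2$ norm $o_P(1)$ by consistency. So does the fourth, because $R=H-m$ is square integrable and, for every $K$,
$$\mathbb E[(\hat w-w)^2R^2]\le K^2\|\hat w-w\|^2+\delta^{-2}\,\mathbb E[R^2\mathbf 1\{|R|>K\}].$$
The average of $\hat\phi-\phi$ over the fold thus has conditional mean $o_P(n^{-1/2})$ and conditional variance $o_P(n^{-1})$. By Chebyshev's inequality, it is $o_P(n^{-1/2})$. Combining the folds gives (3) with $\psi=\phi-V^+$, which proves (ii). ∎

## B Proofs for the comparison with the printed statement

### B.1 The sign (Proposition 4.3)

The printed score is $\phi-r$, where $r=2\kappa wq(\Delta-\alpha)$. We have $\mathbb Er=0$ and
$$\mathbb Er^2=4\kappa^2\alpha(1-\alpha)\,\mathbb E[w^2q^2]>0.$$
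The efficient influence function is unique, so the first claim follows from Theorem 4.2(i).

For the second claim, take no covariates, two treatments with $e=1/2$, the policy that always selects treatment $1$, and $\Gamma=2$. Let $Y$ be independent of $A$ and uniform on $[t-2/3,\,t+1/3]$. All assumptions of Hess et al. hold, $q=t$, and $\mathbb Er^2=t^2$.

A shift of $Y$ only adds a constant to (8), so the efficiency bound $\sigma^2=\operatorname{Var}\phi$ does not depend on $t$. With the true nuisance functions, the printed estimator is an average of i.i.d. terms whose standard deviation is at least $|t|-\sigma$. Now let $|t|\to\infty$. ∎

### B.2 A common confounder (Proposition 4.4)

**Validity.** By Bayes' rule, the odds condition says that the laws of $U$ given $(X,A\ne a)$ and given $(X,A=a)$ have a density ratio in $[\Gamma^{-1},\Gamma]$. Integrating the law of $Y[a]$ given $(X,U)$ against these two laws yields (2).

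**Attainment.** Choose a treatment $a^*(X)$. Generate $Y=F^{-1}(S)$, where $S$ is uniform on $(0,1)$ and independent of $W$. Set $U=\mathbf 1\{S>\alpha\}$ if $A=a^*(X)$, and $U=\mathbf 1\{S\le\alpha\}$ otherwise. Draw each missing $Y[a]$ from the law of $Y$ given $(X,U,A=a)$. Then $Y[a]\perp A\mid X,U$.

Given $(X,A)$, both values of $U$ have probability in $[1-\alpha,\alpha]$. Since $\alpha/(1-\alpha)=\Gamma$, the odds condition holds for every treatment.

Given $X$ and $A\ne a^*$, the outcome $Y[a^*]$ comes from the top $1-\alpha$ fraction of $F_{a^*}$ with probability $\alpha$, and from the remaining fraction otherwise. Its distribution function is therefore $T\circ F_{a^*}$. This attains $V^+$ for the deterministic policy $a^*$. With two treatments, the construction is symmetric under $U\mapsto1-U$, so it attains both worst cases and hence $V^+$ for every policy.

**A strict gap.** Take no covariates, three treatments, $e=\pi=1/3$ and $\Gamma=2$. Let $Y$ be uniform on $[0,1]$ and independent of $A$. For any admissible $U$, the probabilities $p_a(U)=\Pr(A=a\mid U)$ lie in $[1/5,1/2]$.

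Put $L=1/p_A(U)\in[2,5]$. Let $L^*=2$ if $Y\le2/3$, and $L^*=5$ otherwise. Then $3V=\mathbb E[LY]$, $3V^+=\mathbb E[L^*Y]$ and $\mathbb EL=\mathbb EL^*=3$. Consequently,
$$3(V^+-V)=\mathbb E\big[(L^*-L)(Y-2/3)\big]=\mathbb E\big[\,|L^*-L|\,|Y-2/3|\,\big].$$
A sum of three numbers from $\{1/5,1/2\}$ differs from $1$ by at least $1/10$. So, for each value of $U$, some $p_a(U)$ is at distance at least $1/30$ from both $1/5$ and $1/2$. That treatment is selected with probability at least $1/5$, and then $|L^*-L|\ge1/30$.

Finally, $P(|Y-2/3|<1/20)=1/10$. Hence, for every admissible $U$,
$$3(V^+-V)\ge\Big(\frac15-\frac1{10}\Big)\cdot\frac1{30}\cdot\frac1{20}=\frac1{6000}.$$
The supremum of $V$ is therefore strictly below $V^+$. ∎
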